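\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\conv}{conv}

\title{Centerpoints of Heavy-tailed Convex Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $s$-concave measures with $s<0$ are the heavy-tailed counterparts of log-concave measures: their densities are tempered exponentials of concave functions. Every log-concave measure has a point of halfspace depth at least $1/e$. The known extension of this bound tends to zero as $s\downarrow-1$, which left open whether it is optimal and whether any dimension-free bound holds for $s\le-1$. In this work, we answer both questions by representing the measure projectively, as a log-concave function integrated against a power weight, which can be read as a tempered Funk length. The optimal dimension-free depth equals $1/e$ exactly when $-1\le s\le0$. It is positive for every finite $s$, and its order as $s\to-\infty$ is $(\log\log|s|)^2/\log|s|$. We also determine the optimal order in each dimension.
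\end{abstract}

\section{Introduction}
The halfspace depth of a point \citep{tukey} is the least mass of a closed halfspace containing it. A point of large depth, or centerpoint, serves as a multivariate median. Every probability measure on $\R^n$ has a point of depth at least $1/(n+1)$ \citep{rado}, and convexity removes the dependence on the dimension. \citet{grunbaum} showed that the centroid of a convex body has depth at least $1/e$, and the same holds for log-concave measures. \citet{cn} and \citet{bobkov} proved that the mean of an $s$-concave measure has depth at least
\begin{equation}\label{eq:old}
(1+s)^{-1/s}\,,\qquad s>-1\,.
\end{equation}
This bound vanishes at $s=-1$, the parameter of the Cauchy distribution, and no such inequality holds at the mean for $s\le-1$ \citep{flmt}. The deepest point, however, need not be the mean. The survey of \citet{nsw} raises two questions about the maximal depth: is \eqref{eq:old} optimal, and is there a non-trivial lower bound for $s\le-1$? To our knowledge, no dimension-free bound was known in the latter range.

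In this paper, we answer both questions for all negative $s$. We share a projective viewpoint with \citet{source}, who treat tempered measures as rays in a cone and replace the logarithm in the Funk and Hilbert distances by the tempered logarithm $\log_t$. We write an $s$-concave measure as the projection, along the rays of a cone, of a log-concave function weighted by a power, which can be read as their $t$-Funk length with $t=1-1/s$. For $t\ge2$ this weight is log-concave, and we recover the constant $1/e$ (Theorem~\ref{thm:plateau}). For $1<t<2$ the boundary of the cone is still at finite distance $|s|$, and a smaller dimension-free bound holds (Theorem~\ref{thm:finite}). Our main result, Theorem~\ref{thm:main}, shows that for $s\le-16$ the optimal depth in $\R^n$ is, up to universal factors,
\[
\frac1n+\frac{(\log\log|s|)^2}{\log|s|}\,.
\]
Lifting a density to a cone is classical. It underlies ratio-of-uniforms sampling \citep{km} and was applied to convex measures by, among others, \citet{flm}. The main new step here is a sharp centerpoint theorem for mixtures of nested log-concave measures (Proposition~\ref{prop:chain}).

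\section{Convex Measures as Tempered Measures}

\subsection{A Primer on Convex Measures}
\paragraph{Definitions} The tempered logarithm and exponential \citep{naudts} are
\[
\log_t x=\frac{x^{1-t}-1}{1-t}\,,\qquad \exp_t x=[1+(1-t)x]_+^{1/(1-t)}\,.
\]
For $s\in[-\infty,0]$, a probability measure $\mu$ on $\R^n$ is \emph{$s$-concave} if
\[
\mu((1-\theta)A+\theta B)\ge\big((1-\theta)\mu(A)^s+\theta\mu(B)^s\big)^{1/s}
\]
for all $\theta\in(0,1)$ and all compact $A,B$ of positive measure. The right side is the geometric mean at $s=0$ (log-concave measures) and the minimum at $s=-\infty$ (convex measures). The class grows as $s$ decreases. For $-\infty<s<0$ we write throughout
\[
\nu=-1/s\,,\qquad t=1+\nu\,.
\]
By \citet{borell}, a measure not supported on a hyperplane is $s$-concave if and only if it has a density
\begin{equation}\label{eq:borell}
p=V^{-(n+\nu)}\,,\qquad V:\R^n\to(0,\infty]\ \text{convex}.
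\end{equation}
Equivalently, $p$ is $\exp_q$ of a concave function, with $q=1+1/(n+\nu)$. Student's distribution with $\nu$ degrees of freedom is an example.

\paragraph{Depth} Let $\depth_\mu(x)=\inf\{\mu(H):H\ni x\text{ a closed halfspace}\}$ and $\delta(\mu)=\sup_x\depth_\mu(x)$. We study
\[
\delta_n(s)=\inf\{\delta(\mu):\mu\text{ is $s$-concave on }\R^n\}\,,\qquad \delta_\infty(s)=\inf_n\delta_n(s)\,.
\]
For lower bounds we may pass to the affine hull of the support, and so assume \eqref{eq:borell}. The letters $c,C$ denote positive universal constants that may change from line to line.

\subsection{Projective Parameterization of Convex Measures}
\paragraph{Tempered Funk Length} In a convex domain, the $t$-Funk distance of \citet{source} from $a$ to $b$ is $\log_t(\|a-\bar b\|/\|b-\bar b\|)$, where $\bar b$ is the point at which the ray from $a$ through $b$ leaves the domain. On the half-line $(0,\infty)$, the distance from $1$ to $u<1$ is therefore
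\[
\rho_t(u)=\log_t\frac1u=\frac{1-u^\nu}{\nu}\,.
\]
We call the measure $|\mathrm{d}\rho_t|=u^{\nu-1}\dd u$ on $(0,\infty)$ the \emph{tempered length}. The segment $(0,1]$ has infinite ordinary Funk length, while its tempered length is $1/\nu=|s|$.

\paragraph{Overparameterized Form} We identify $x\in\R^n$ with the ray through $(x,1)$.

\begin{lemma}\label{lem:lift}
Let $\mu$ have density \eqref{eq:borell}. The function $F(y,u)=\exp(-uV(y/u))$ is log-concave on $\R^n\times(0,\infty)$, and $\mu$ is the law of $Y/U$ when $(Y,U)$ has the law
\begin{equation}\label{eq:lift}
\hat\mu=Z^{-1}F(y,u)\,u^{\nu-1}\dd y\dd u\,,
\end{equation}
where $Z$ is a normalizing constant. If $\nu\le1$, then $F$ is integrable.
\end{lemma}

Halfspaces lift to halfspaces through the origin. We may therefore take a mean in the cone and project it afterwards.

\begin{lemma}\label{lem:minorant}
If $\hat\mu\ge\theta P$, where $\theta>0$ and $P$ is a log-concave probability measure with mean $(\bar y,\bar u)$, then $\depth_\mu(\bar y/\bar u)\ge\theta/e$.
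\end{lemma}

\paragraph{Slices} Suppose $\nu<1$. Dilating the cone leaves $\mu$ unchanged, and a shear $(y,u)\mapsto(y-ux_0,u)$ only translates it. We thus normalize $F$ in \eqref{eq:lift} to be a log-concave probability density with mean $(0,1)$. Let $g(u)=\int F(y,u)\dd y$. For $u<1$ with $g(u)>0$, let $P^u$ be the conditional law of $Y/(1-u)$ given $U=u$, which is log-concave. The low-dimensional marginals of these slices are nested. Below, $T_*$ denotes the push-forward by $T$.

\begin{lemma}[Monotonicity]\label{lem:nested}
For $d\ge1$ and every linear map $T$ of rank at most $d$, the measure $e^{8du}g(u)\,T_*P^u$, read as zero when $g(u)=0$, is nondecreasing in $u\in(0,1/2]$.
\end{lemma}

\section{Tempered Centerpoint Geometry}
We now state the results. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Log-concave Tempered Length}
For $t\ge2$, the measure $\hat\mu$ is itself log-concave. Its mean projects to the mean of a power of the density, known as the escort distribution \citep{naudts}.

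\begin{theorem}\label{thm:plateau}
For $-1\le s\le0$, we have $\delta_\infty(s)=1/e$. For $-1\le s<0$ and $p$ as in \eqref{eq:borell}, the point
\[
x^\star=\frac{\int x\,p(x)^q\dd x}{\int p(x)^q\dd x}\,,\qquad q=1+\frac1{n+\nu}\,,
\]
has depth at least $1/e$.
\end{theorem}

Thus \eqref{eq:old} is not the optimal bound on the maximal depth for any $s\in(-1,0)$.

\begin{remark}
Suppose that voters have ideal points distributed by $\mu$ and prefer the nearer of two proposals. No proposal then wins a share above $1-1/e$ against $x^\star$. The $64\%$-majority rule of \citet{cn} therefore has an unbeaten proposal for all $s\ge-1$.
\end{remark}

\subsection{Finite Tempered Length}
For $1<t<2$ the constant drops below $1/e$, but it stays positive.

\begin{theorem}\label{thm:finite}
For $-\infty<s<-1$,
\[
\frac{\nu^\nu e^{-\nu}}{\Gamma(\nu)}\ \le\ \delta_\infty(s)\ <\ \frac1e\,.
\]
\end{theorem}

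The lower bound tends to $1/e$ as $s\uparrow-1$. For large $|s|$ it behaves like $1/|s|$, and the true decay is much slower.

\begin{theorem}\label{thm:main}
For all $n\ge1$ and $-\infty\le s\le-16$,
\[
c\left(\frac1n+\frac{(\log\log|s|)^2}{\log|s|}\right)\le\delta_n(s)\le C\left(\frac1n+\frac{(\log\log|s|)^2}{\log|s|}\right),
\]
where the second summand is read as zero for $s=-\infty$.
\end{theorem}

\subsection{Nested Mixtures}
Since the tempered length of $(0,1]$ is $|s|$, slices of mass much below $1/|s|$ contribute little to $\hat\mu$. Grouping the other slices by mass leaves a chain of $O(\log|s|)$ nested log-concave measures. Gr\"unbaum's inequality for the heaviest of $m$ components gives a mixture depth $1/(em)$. Nesting improves this by a factor of order $\log^2m$.

\begin{proposition}\label{prop:chain}
Let $m$ be a sufficiently large power of $256$ and let $J\subseteq\{1,\dots,m\}$. Let $(P_j)_{j\in J}$ be probability measures on $\R^n$ with log-concave densities, such that
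\begin{equation}\label{eq:chain}
T_*P_k\le e^{k-j+1}\,T_*P_j
\end{equation}
for all $j\le k$ in $J$ and all linear $T$ of rank at most $\sqrt m$. Then every mixture $Q=\sum_jq_jP_j$ satisfies $\delta(Q)\ge c\,(\log m)^2/m$.
\end{proposition}

For the converse, we build a chain that attains this order and lay it out along the ray. Each member gets a segment whose tempered length is inversely proportional to its mass, up to a constant factor.

\begin{proposition}\label{prop:example}
For every $k\ge3$ there are $s<-1$ with $\log|s|\le Ck\log^2k$ and an $s$-concave measure $\mu$ on $\R^k$ with $\delta(\mu)\le22/k$.
\end{proposition}

Table~\ref{tab:summary} compares the regimes.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}\toprule
\textbf{Concavity}&\textbf{Temperature}&\textbf{Earlier bound}&$\delta_\infty(s)$\\\midrule
$-1<s<0$&$t>2$&$(1+s)^{-1/s}$&$1/e$\\
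$s=-1$&$t=2$&none&$1/e$\\
$-\infty<s<-1$&$1<t<2$&none&in $[\nu^\nu e^{-\nu}/\Gamma(\nu),\,1/e)$\\
$s\to-\infty$&$t\downarrow1$&none&$\asymp(\log\log|s|)^2/\log|s|$\\
$s=-\infty$&$t=1$&none&$0$\\\bottomrule
\end{tabular}
\caption{Dimension-free depth guaranteed by $s$-concavity.}\label{tab:summary}
\end{table}

\section{Conclusion}
We represented $s$-concave measures projectively, with a weight that can be read as a tempered Funk length. This showed that Gr\"unbaum's constant $1/e$ persists exactly down to $s=-1$ (Theorems~\ref{thm:plateau} and~\ref{thm:finite}), and that a dimension-free centerpoint theorem holds exactly when $s>-\infty$. Theorem~\ref{thm:main} gives the optimal order jointly in $s$ and $n$.

We have not determined the exact value of $\delta_\infty(s)$ for $-\infty<s<-1$. Another open problem is to find an explicit point that attains the order in Theorem~\ref{thm:main}, since our proof obtains one by duality.

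\begin{thebibliography}{99}\small
\bibitem[Amid et al.(2023)]{source} E. Amid, F. Nielsen, R. Nock, and M. K. Warmuth. The tempered Hilbert simplex distance and its application to non-linear embeddings of TEMs. arXiv:2311.13459, 2023.
\bibitem[Ball(1988)]{ball} K. Ball. Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Math.}, 88, 1988.
\bibitem[Bobkov(2010)]{bobkov} S. G. Bobkov. Convex bodies and norms associated to convex measures. \emph{Probab. Theory Related Fields}, 147, 2010.
\bibitem[Borell(1975)]{borell} C. Borell. Convex set functions in $d$-space. \emph{Period. Math. Hungar.}, 6, 1975.
\bibitem[Brazitikos et al.(2014)]{bgvv} S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.
\bibitem[Caplin and Nalebuff(1991)]{cn} A. Caplin and B. Nalebuff. Aggregation and social choice: a mean voter theorem. \emph{Econometrica}, 59, 1991.
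\bibitem[Dasgupta et al.(2009)]{ddhkm} A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. \emph{SIAM J. Comput.}, 38, 2009.
\bibitem[Fradelizi(1997)]{fradelizi} M. Fradelizi. Sections of convex bodies through their centroid. \emph{Arch. Math.}, 69, 1997.
\bibitem[Fradelizi et al.(2020)]{flm} M. Fradelizi, J. Li, and M. Madiman. Concentration of information content for convex measures. \emph{Electron. J. Probab.}, 25, 2020.
\bibitem[Fradelizi et al.(2025)]{flmt} M. Fradelizi, D. Langharst, J. Liu, F. Mar\'in Sola, and S. Tang. Gr\"unbaum's inequality for Gaussian and convex probability measures. Preprint, 2025.
\bibitem[Gr\"unbaum(1960)]{grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.
\bibitem[Gu\'edon(1999)]{guedon} O. Gu\'edon. Kahane--Khinchine type inequalities for negative exponent. \emph{Mathematika}, 46, 1999.
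\bibitem[Guruswami et al.(2008)]{gmr} V. Guruswami, R. Manokaran, and P. Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. In \emph{FOCS}, 2008.
\bibitem[Karlin et al.(1961)]{kpb} S. Karlin, F. Proschan, and R. E. Barlow. Moment inequalities of P\'olya frequency functions. \emph{Pacific J. Math.}, 11, 1961.
\bibitem[Kinderman and Monahan(1977)]{km} A. J. Kinderman and J. F. Monahan. Computer generation of random variables using the ratio of uniform deviates. \emph{ACM Trans. Math. Software}, 3, 1977.
\bibitem[Lov\'asz and Vempala(2007)]{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem[Nagy et al.(2019)]{nsw} S. Nagy, C. Sch\"utt, and E. M. Werner. Halfspace depth and floating body. \emph{Stat. Surv.}, 13, 2019.
\bibitem[Naudts(2011)]{naudts} J. Naudts. \emph{Generalised Thermostatistics}. Springer, 2011.
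\bibitem[Rado(1946)]{rado} R. Rado. A theorem on general measure. \emph{J. London Math. Soc.}, 21, 1946.
\bibitem[Tukey(1975)]{tukey} J. W. Tukey. Mathematics and the picturing of data. In \emph{Proc. ICM Vancouver}, vol.~2, 1975.
\end{thebibliography}

\appendix

\section{Log-concave Measures}\label{app:facts}
We use the following known facts; see \citet{bgvv} for background. Marginals, affine images and restrictions to convex sets preserve log-concavity. Let $X$ be a real random variable with a log-concave density.
\begin{enumerate}
\item[(F1)] The function $\PP(X\ge\cdot)$ is log-concave, and $\PP(X\ge\E X)\ge1/e$ \citep{lv}.
\item[(F2)] Borell's lemma gives $\E\exp(|X|/(C\E|X|))\le2$. Hence $(\E X^2)^{1/2}\le C\E|X|$. If the law of $X'$ is at most $K$ times that of $X$, then $\E|X'|\le C\log(2K)\,\E|X|$ by Jensen's inequality.
\item[(F3)] For $b>0$, we have $\PP(|X|\le b)\le Cb/\E|X|$ \citep{guedon}.
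\item[(F4)] If $X\ge0$, then $\E X^2\le2(\E X)^2$ \citep{kpb}.
\item[(F5)] A log-concave probability density $f$ on $\R^d$ with mean $\bar x$ and covariance $\Sigma$ satisfies $\sup f\le e^df(\bar x)$ \citep{fradelizi} and $\sup f\le(Cd)^{d/2}(\det\Sigma)^{-1/2}$ \citep{lv}.
\item[(F6)] If $f$ is log-concave on $\R^k$ with $0<\int f<\infty$ and $f(0)>0$, then
\[
B(f)=\Big\{x:k\int_0^\infty r^{k-1}f(rx)\dd r\ge1\Big\}
\]
is convex \citep{ball,bgvv}. By polar coordinates, $\vol(B(f)\cap A)=\int_Af$ for every measurable cone $A$ with apex $0$.
\end{enumerate}

\begin{lemma}\label{lem:tail}
Let $X$ be as above, $A>0$ and $h>1$. If $\PP(X\ge0)\le e^{-h}$ and $\PP(X\ge A)\ge e^{-M}$, then $\E|X|\ge A(h-1)/M$.
\end{lemma}
\begin{proof}
The function $\psi=-\log\PP(X\ge\cdot)$ is convex and nondecreasing. For $a=\E X$ we have $\psi(a)\le1<h\le\psi(0)$, so $a<0$. Comparing the slopes of $\psi$ on $[a,0]$ and $[0,A]$ gives $(h-1)/|a|\le M/A$.
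\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
The perspective $uV(y/u)$ of a convex function is convex. After the substitution $y=ux$, the density of $Y/U$ is proportional to
\[
\int_0^\infty u^{n+\nu-1}e^{-uV(x)}\dd u=\Gamma(n+\nu)\,V(x)^{-(n+\nu)}\,.
\]
Likewise $\int F=n!\int V^{-(n+1)}$, which is finite for $\nu\le1$ provided $\inf V>0$. To see this, take a ball $B$ on which $V\le M$. If $V(x)=\varepsilon<1$, then $V\le(1+M)\varepsilon$ on $(1-\varepsilon)x+\varepsilon B$. This set has $\mu$-mass at least $\vol(B)(1+M)^{-n-\nu}\varepsilon^{-\nu}$, so $\varepsilon$ is bounded below.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minorant}]
Put $x=\bar y/\bar u$. The event $\langle v,Y/U-x\rangle\ge0$ equals the event $\langle v,Y-Ux\rangle\ge0$. The latter functional is linear and has mean zero under $P$, so (F1) applies.
\end{proof}

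\begin{proof}[Proof of Lemma~\ref{lem:nested}]
We may assume that $T$ maps onto $\R^r$ with $1\le r\le d$. Let $f(z,u)$ be the density of $(TY,U)$ under $F$. It is log-concave with mean $(0,1)$, and $g(u)T_*P^u$ has density $f_u(z)=(1-u)^rf((1-u)z,u)$. For $0<u'<u\le1/2$, put $\varepsilon=(u-u')/(1-u')$. Then $\varepsilon\le\min\{1/2,\,2(u-u')\}$ and
\[
((1-u)z,u)=(1-\varepsilon)\,((1-u')z,u')+\varepsilon\,(0,1)\,.
\]
By (F5), $f(0,1)\ge e^{-(r+1)}\sup f$. Log-concavity now gives
\[
f_u(z)\ge(1-\varepsilon)^re^{-\varepsilon(r+1)}f_{u'}(z)\ge e^{-(3r+1)\varepsilon}f_{u'}(z)\ge e^{-8d(u-u')}f_{u'}(z)\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
For $\nu\ge1$ the weight $u^{\nu-1}$ is log-concave, so Lemma~\ref{lem:minorant} applies with $P=\hat\mu$ and $\theta=1$. The substitution $y=ux$ shows that $(\bar y,\bar u)$ is proportional to $\int(x,1)V(x)^{-(n+\nu+1)}\dd x$. Thus $\bar y/\bar u=x^\star$. The case $s=0$ is (F1).

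Conversely, the uniform measure on an $n$-simplex is $s$-concave for all $s\le0$. The $n+1$ halfspaces on which a given barycentric coordinate is at least $1/(n+1)$ cover $\R^n$. Each has mass $(n/(n+1))^n$, which tends to $1/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Here $0<\nu<1$.

\smallskip\noindent\textbf{Lower bound.} Let $\Lambda(\kappa)=\int e^{-\kappa u}g(u)\dd u$. Since $u^{\nu-1}\ge(e\kappa/(1-\nu))^{1-\nu}e^{-\kappa u}$ for all $u,\kappa>0$, Lemma~\ref{lem:minorant} gives
\begin{equation}\label{eq:tangent}
\delta(\mu)\ge\frac1{eZ}\Big(\frac{e\kappa}{1-\nu}\Big)^{1-\nu}\Lambda(\kappa)\,.
\end{equation}
By dominated convergence, $\kappa^{1-\nu}\Lambda(\kappa)$ tends to zero at $0$ and at $\infty$. At a maximizer $\kappa_0$ we have $-\Lambda'/\Lambda=(1-\nu)/\kappa_0$. Fact (F4) for the density proportional to $e^{-\kappa u}g(u)$ reads $\Lambda\Lambda''\le2(\Lambda')^2$, so $1/\Lambda$ is convex. Its tangent at $\kappa_0$ yields $\Lambda(\kappa)\le\Lambda(\kappa_0)/(\nu+(1-\nu)\kappa/\kappa_0)$. Therefore
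\[
Z=\frac1{\Gamma(1-\nu)}\int_0^\infty\kappa^{-\nu}\Lambda(\kappa)\dd\kappa\le\kappa_0^{1-\nu}\Lambda(\kappa_0)\,\Gamma(\nu)\,\nu^{-\nu}(1-\nu)^{\nu-1}\,.
\]
Inserting this in \eqref{eq:tangent} at $\kappa=\kappa_0$ proves the bound.

\smallskip\noindent\textbf{Upper bound.} Let $G$ be a gamma variable of shape $\nu$ and scale $1$, and let $E_1,\dots,E_n$ be standard exponentials, all independent. The vector $(E_1,\dots,E_n)/G$ has density proportional to $(1+\sum_ix_i)^{-(n+\nu)}$ on the positive orthant, so its law is $s$-concave.

The reciprocal hazard rate of $G$ at $x$ is $\int_0^\infty(1+v/x)^{\nu-1}e^{-v}\dd v$, which increases strictly in $x$. Hence $G$ has the law of $\phi(E_1)$ for an increasing, strictly convex $\phi$. Jensen's inequality gives $\nu=\E G>\phi(1)$, so $\PP(G\ge\nu)<1/e$. Choose $a>1/\nu$ with $\PP(G\ge1/a)<1/e$, and then $\varepsilon\in(0,1)$ with $e^\varepsilon(1+\varepsilon a)^{-\nu}<1$.

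Write $\bar x=\frac1n\sum_ix_i$. The halfspaces $\{\bar x\le a\}$ and $\{x_i\ge(1-\varepsilon)\bar x+\varepsilon a\}$, $1\le i\le n$, cover $\R^n$. As $n\to\infty$, the mass of the first tends to $\PP(G\ge1/a)$, and the common mass of the others tends to $e^{\varepsilon-1}(1+\varepsilon a)^{-\nu}$. Both limits are below $1/e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Put $d=\sqrt m$. Suppose that $\delta(Q)<\alpha\le(\log m)^2/m$. It suffices to show $\alpha\ge c(\log m)^2/m$. Rado's bound $\delta(Q)\ge1/(n+1)$ gives $n>d$, and (F1) gives $q_j\le e\alpha$ for all $j$.

Every point lies in the interior of a closed halfspace of $Q$-mass less than $\alpha$. The complement of a large cube is covered by $2n$ such interiors, so by compactness finitely many cover $\R^n$. Write them as $\{\ell_i>0\}$ with $\ell_i$ affine. By Farkas' lemma, some nonnegative combination of the $\ell_i$ is a positive constant. Absorb the coefficients, discard the zero terms, and subtract the constant from one of the functions. We obtain nonconstant affine functions $\ell_1,\dots,\ell_N$ with
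\begin{equation}\label{eq:dual}
\sum_i\ell_i=0\,,\qquad\sum_jq_j\pi_{ij}\le\alpha\ \text{ for all }i\,,\qquad\text{where }\pi_{ij}=P_j(\ell_i\ge0)\,.
\end{equation}
Let $\E_j$ denote expectation under $P_j$ and put $\Phi_j=\sum_i\E_j|\ell_i|>0$. The subscripts $\circ$ and $*$ stand for the least and greatest elements of $J$. By \eqref{eq:chain} and (F2), $\Phi_j\ge\Phi_*/(Cm)$ for all $j$.

\smallskip\noindent\textbf{Step 1: the set $J'=\{j:\Phi_j\le e^{2d}\Phi_*\}$ has weight $q(J')\ge1/2$.}
Choose affine coordinates in which $P_*$ has mean zero and identity covariance, and $P_\circ$ has covariance $\mathrm{diag}(\lambda_1^2,\dots,\lambda_n^2)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. Under $P_*$, the first $d$ coordinates lie in $[-2\sqrt d,2\sqrt d]^d$ with probability at least $3/4$. By \eqref{eq:chain} and (F5),
\[
3/4\le e^m(4\sqrt d)^d(Cd)^{d/2}\lambda_d^{-d}\,,\qquad\text{so}\qquad\lambda_d\le Cde^d\,.
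\]
Write $\ell_i=\xi_i+\eta_i$, where $\xi_i$ consists of the linear terms in the first $d$ coordinates. Then $\sum_i\xi_i=0$. Orthogonality and (F2) give $(\E_*\eta_i^2)^{1/2}\le(\E_*\ell_i^2)^{1/2}\le C\E_*|\ell_i|$. The standard deviation of $\eta_i$ under $P_\circ$ is thus at most $C\lambda_d\E_*|\ell_i|$. With $z_i=\E_\circ\eta_i$, (F2) gives $\E_j|\eta_i-z_i|\le Cm\lambda_d\E_*|\ell_i|$ for every $j$. Since $|z_i|\le\E_*|\eta_i-z_i|+\E_*|\eta_i|$, we get
\[
\E_j\sum_i|\eta_i|\le Cm^2e^d\,\Phi_*\,.
\]
Fix $j\notin J'$. The right side is at most $Cm^2e^{-d}\Phi_j$, and $m^2e^{-d}\to0$. Also, $\sum_i|\ell_i|$ has $L_2(P_j)$-norm at most $C\Phi_j$. By the Paley--Zygmund and Markov inequalities, the event
\begin{equation}\label{eq:event}
\sum_i|\ell_i|\ge\Phi_j/2\,,\qquad\sum_i|\eta_i|\le\Phi_j/10
\end{equation}
has $P_j$-probability at least $c$.

Put $\Psi=\sum_i|\xi_i|$. The vectors $(\xi_i(y))_i$ form a subspace of $(\R^N,\|\cdot\|_1)$ of dimension at most $d$. As in row sampling for regression \citep{ddhkm}, take an Auerbach basis $(v^a)$ of this subspace, that is, unit vectors whose coordinate functionals have norm one. The weights $\omega_i=\sum_a|v^a_i|$ satisfy $|\xi_i|\le\omega_i\Psi$ and $\sum_i\omega_i\le d$.

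On the event \eqref{eq:event} we have $\Psi>0$ and $\sum_i|\eta_i|\le\Psi/4$. Moreover $\sum_i(\xi_i)_+=\Psi/2$, and $(\xi_i)_+\le|\eta_i|$ whenever $\ell_i<0$. It follows that $\sum_{i:\ell_i\ge0}\omega_i\ge1/4$ on this event. Integrating against $Q$ gives
\[
c\,q(J\setminus J')\le\sum_i\omega_i\,Q(\ell_i\ge0)\le d\alpha\,.
\]
Since $d\alpha\to0$, the claim follows.

\smallskip\noindent\textbf{Step 2: there are many pairs along which $\Phi$ does not drop.}
The label $\kappa(j)=\lfloor\log\Phi_j\rfloor$ takes at most $3d$ values on $J'$. For $j<k$, let $D(j,k)$ be the length of the smallest dyadic subinterval of $\{1,\dots,m\}$ containing both. Put $r=m^{1/8}$ and
\[
\mathcal P=\{(j,k)\in J'\times J':\ j<k,\ D(j,k)>r,\ \kappa(j)\le\kappa(k)\}\,.
\]
We claim that
\begin{equation}\label{eq:pairs}
S:=\sum_{(j,k)\in\mathcal P}\frac{q_jq_k}{D(j,k)}\ge c\,\frac{\log m}{m}\,.
\end{equation}
A related multiscale property of orderings with few labels is used by \citet{gmr}.

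For a label $a$, let $q^a(I)$ be the weight of the indices in $I\cap J'$ with that label, and let $q^a$ be their total weight. Below, $I$ ranges over dyadic intervals of length greater than $r$, with left and right halves $I^-,I^+$. Set $o_I^a=\min\{q^a(I^-),q^a(I^+)\}$ and $o_I=\sum_ao_I^a$. The pairs in $I^-\times I^+$ contribute at least $|I|^{-1}\sum_{a\le b}o_I^ao_I^b\ge o_I^2/(2|I|)$ to $S$. Since $\sum_I|I|\le m\log_2m$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
S\ge\frac{(\sum_Io_I)^2}{2m\log_2m}\,.
\end{equation}
In this step $\log_2$ is the binary logarithm and $H$ is the binary entropy. Let $B$ range over dyadic intervals of length $r$, so that $q^a(B)\le e\alpha r$. The chain rule for entropy and the convexity of $x\log x$ give
\[
\sum_{a,I}q^a(I)\,H\Big(\frac{o_I^a}{q^a(I)}\Big)=\sum_{a,B}q^a(B)\log_2\frac{q^a}{q^a(B)}\ge q(J')\log_2\frac{q(J')}{3d\cdot e\alpha r}\ge c\log m\,,
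\]
where terms of zero weight are omitted. The last step uses $d\alpha r\le m^{-3/8}\log^2m$. Since $H(x)\le2\sqrt x$, the left side is at most
\[
2\sum_{a,I}\sqrt{q^a(I)\,o^a_I}\le2\Big(\log_2m\cdot\sum_Io_I\Big)^{1/2}\,.
\]
Thus $\sum_Io_I\ge c\log m$, and \eqref{eq:cs} gives \eqref{eq:pairs}.

\smallskip\noindent\textbf{Step 3: summing the tail estimate over these pairs.}
By \eqref{eq:dual}, $\sum_i\E_k(\ell_i)_+=\Phi_k/2$. By Cauchy--Schwarz and (F2), $\E_k(\ell_i)_+\le C\sqrt{\pi_{ik}}\,\E_k|\ell_i|$. Hence, for a small universal $c_1>0$, the numbers $x_{ik}=\mathbf 1\{\pi_{ik}\ge c_1\}\,\E_k(\ell_i)_+$ satisfy
\begin{equation}\label{eq:x}
\Phi_k/4\le\sum_ix_{ik}\le\Phi_k/2\,.
\end{equation}
Let $J_i=\{j:\pi_{ij}>m^{-1/16}\}$. By \eqref{eq:dual}, $q(J_i)\le\alpha m^{1/16}$.

Take $(j,k)\in\mathcal P$ with $j\notin J_i$ and $x_{ik}>0$, and put $A=x_{ik}/\pi_{ik}$. Applying (F1) to $\ell_i$ conditioned on $\ell_i\ge0$ gives $P_k(\ell_i\ge A)\ge c_1/e$. By \eqref{eq:chain},
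\[
P_j(\ell_i\ge A)\ge c_1e^{-(k-j)-2}\ge e^{-2D(j,k)}\,,
\]
because $D(j,k)>\max\{r,k-j\}$ and $m$ is large. Lemma~\ref{lem:tail} with $h=(\log m)/16$, together with $\Phi_j\le e\Phi_k$, yields
\[
\pi_{ik}\,\frac{\E_j|\ell_i|}{\Phi_j}\ge\frac{c\log m}{D(j,k)}\cdot\frac{x_{ik}}{\Phi_k}\,.
\]
This also holds when $x_{ik}=0$. Multiply by $q_jq_k$, and sum over all $i$ and all $(j,k)\in\mathcal P$ with $j\notin J_i$. By \eqref{eq:dual}, the left sides sum to at most $\alpha$. On the right, \eqref{eq:x} shows that the sum of $q_jq_kx_{ik}/(D(j,k)\Phi_k)$ without the restriction on $j$ is at least $S/4$. The omitted terms total at most $\alpha m^{1/16}/r$. Therefore
\[
\alpha\ge c\log m\,\Big(\frac S4-\alpha m^{-1/16}\Big)\ge c\,\frac{(\log m)^2}{m}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
\

\noindent\textbf{Step 1: a nested chain.} Put $h=\log k$ and $\gamma=1/(4(1+\log k))$. Consider the probability densities on $\R$
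\[
\varphi_-=k\,\mathbf 1_{[-1/k,0]}\,,\qquad\varphi_a(z)=\frac{ah}{2\gamma}\exp\Big(-h\Big|1+\frac{az}\gamma\Big|\Big)\quad(a=1,2,\dots)\,.
\]
Under $\varphi_a$, the half-line $z\ge0$ has mass $1/(2k)$, and the mean of $|z|$ is at most $2\gamma/a$. Let $\Omega=\{z\in\R^k:\|z\|_1\le6,\ \sum_iz_i\ge0\}$. For $1\le j\le k$, define the log-concave probability density
\[
p_j(z)=Z_j^{-1}\,\mathbf 1_\Omega(z)\prod_{i<j}\varphi_-(z_i)\prod_{i>j}\varphi_{i-j}(z_i)\,.
\]
Under the product density on the coordinates $i\ne j$, the sum $\sum_{i\ne j}|z_i|$ has mean at most $1/2+2\gamma(1+\log k)=1$. With probability at least $1/2$ it is at most $2$, and then every $z_j\in[2,4]$ gives a point of $\Omega$. The admissible $z_j$ always lie in $[-6,6]$. Hence $1\le Z_j\le12$, and the $p_j$-mass of $\{z_i\ge0\}$ is at most $6/k$ for $i>j$. That mass is zero for $i<j$. Thus
\begin{equation}\label{eq:seven}
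\sum_{j=1}^k\int_{z_i\ge0}p_j\le7\qquad\text{for each }i\,.
\end{equation}
We have $\varphi_-\le k$, $1/\varphi_1(z)\le ke^{h|z|/\gamma}$, and $\varphi_{a-1}(z)/\varphi_a(z)\le e^{h|z|/\gamma}$ for $a\ge2$. Since $\|z\|_1\le6$ on $\Omega$, it follows that
\[
p_{j+1}\le Kp_j\,,\qquad K=12k^2e^{6h/\gamma}\,,\qquad\log K\le C\log^2k\,.
\]
Also $p_j(0)>0$. By (F6), the sets $B_j=B(K^{1-j}p_j)$ are convex. They are bounded, contain $0$, lie in $\{\sum_iz_i\ge0\}$, and satisfy $B_1\supseteq\dots\supseteq B_k$ and $\vol(B_j)=K^{1-j}$. The fraction of $B_j$ in $\{z_i\ge0\}$ is $\int_{z_i\ge0}p_j$.

\smallskip\noindent\textbf{Step 2: placing the chain along the ray.} Put $1/\nu=k^2K^{k-1}$, so that $s=-1/\nu$ has $\log|s|\le Ck\log^2k$. Define $u_0=1$, $u_k=0$, and $\log(u_{j-1}/u_j)=k^2K^{j-1}$ for $1\le j<k$. Then $u_{k-1}^\nu\ge1/e$. The tempered length $T_j$ of $(u_j,u_{j-1}]$ therefore satisfies
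\begin{equation}\label{eq:lengths}
k^2/e\le T_j\vol(B_j)\le k^2\qquad(1\le j\le k)\,.
\end{equation}
Let $\mathcal K=\conv\bigcup_j\big(B_j\times[u_j,1]\big)$, a convex set containing the origin. Let $(Y,U)$ have density proportional to $u^{\nu-1}\mathbf 1_{\mathcal K}$, and let $\mu$ be the law of $Y/U$. Its density is proportional to
\[
\int_0^\infty u^{k+\nu-1}\mathbf 1_{\mathcal K}(ux,u)\dd u=\frac{V(x)^{-(k+\nu)}}{k+\nu}\,,
\]
where $V(x)\in[1,\infty]$ is the gauge of $\mathcal K$ at $(x,1)$. Since $V$ is convex, $\mu$ is $s$-concave.

Take $u\in(u_j,u_{j-1}]$ and put $\varepsilon=u/u_{j-1}$. In a convex combination of height $u$, the pieces of index less than $j$ carry total weight at most $\varepsilon$. The slice $\mathcal K_u$ thus satisfies
\[
B_j\subseteq\mathcal K_u\subseteq(1-\varepsilon)B_j+\varepsilon B_1\,.
\]
All mixed volumes of $B_j$ and $B_1$ are at most $\vol(B_1)=1$, so $\vol(\mathcal K_u\setminus B_j)\le1-(1-\varepsilon)^k\le k\varepsilon$. Integrated against $u^{\nu-1}\dd u$, this excess is at most $k$ on each segment, and at most $k^2$ in total. By \eqref{eq:seven} and \eqref{eq:lengths},
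\[
\mu(x_i\ge0)\le\frac{7k^2+k^2}{k^3/e}\le\frac{22}k\,.
\]
These $k$ halfspaces and the null halfspace $\{\sum_ix_i\le0\}$ cover $\R^k$. Hence $\delta(\mu)\le22/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L=\log|s|$ and $\alpha=(\log L)^2/L$. For the upper bound, apply Proposition~\ref{prop:example} with $k=\min\{n,\lfloor c/\alpha\rfloor\}$, or $k=n$ if $s=-\infty$, and regard $\R^k$ as a subspace of $\R^n$. For small $c$, the resulting measure is $s$-concave. If $k<3$, the bound is trivial.

For the lower bound, Rado's theorem supplies the term $1/n$. It remains to prove $\delta(\mu)\ge c\alpha$ for finite $s$. By Theorem~\ref{thm:finite}, we may assume that $L$ exceeds a large universal constant. We normalize $F$ as in Lemma~\ref{lem:nested}. Under $\hat\mu$, the variable $\sigma=\log(1/U)$ has density $w(\sigma)=e^{-\nu\sigma}g(e^{-\sigma})/Z$.

\smallskip\noindent\textbf{Step 1: the mass is spread along the ray.} For every $\tau>0$, the measure $\hat\mu$ dominates the log-concave function $Z^{-1}\tau^{\nu-1}F\,\mathbf 1\{u\le\tau\}$. By Lemma~\ref{lem:minorant}, we are done unless
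\[
Z^{-1}\tau^{\nu-1}\int_0^\tau g\le\alpha\qquad\text{for all }\tau>0\,.
\]
So assume this. Every unit interval then has $w$-mass at most $e\alpha$. Taking $\tau=2$ and using Markov's inequality gives $\hat\mu(\sigma\le0)\le1/Z\le4\alpha$. Consequently $\hat\mu(\sigma\le\sqrt L)<1/5$, and every interval of $w$-mass $1/15$ has length at least $\sqrt L$.

Let $m$ be the least power of $256$ with $m\ge2L+1$. Put $d=\sqrt m$ and $\tilde w(\sigma)=\exp(8de^{-\sigma})\,w(\sigma)$, and write $P_\sigma$ for $P^u$ at $u=e^{-\sigma}$. On $\sigma\ge\sqrt L-1$ we have $w\le\tilde w\le2w$, and Lemma~\ref{lem:nested} shows that
\begin{equation}\label{eq:mono}
e^{\nu\sigma}\tilde w(\sigma)\,T_*P_\sigma\ \text{ is nonincreasing in $\sigma$ whenever }\operatorname{rank}T\le d\,.
\end{equation}
In particular, $\tilde w(\sigma)T_*P_\sigma$ and $\tilde w$ are nonincreasing there. For $\sigma\ge\sqrt L$ we get
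\begin{equation}\label{eq:finite}
\nu\int_\sigma^\infty w\ \le\ \tilde w(\sigma)\ \le\ 2\int_{\sigma-1}^\sigma w\ \le\ 1\,.
\end{equation}
The first inequality is where the finiteness of the tempered length enters.

\smallskip\noindent\textbf{Step 2: two separated segments.} We find $\sqrt L\le a_1<a_2<a_3<a_4$ and $\Theta\in[\log L,2L]$ such that $[a_1,a_2]$ and $[a_3,a_4]$ each have $w$-mass at least $1/15$, and
\begin{equation}\label{eq:segments}
e^{-\Theta}\le\tilde w\le1\ \text{ on }[a_1,a_4]\,,\qquad a_3-a_2\ge10\,\Theta\,.
\end{equation}
Let $b_i$ be the $(i/5)$-quantile of $w$, for $1\le i\le4$. If $b_3-b_2\ge L^2$, take $a_i=b_i$ and $\Theta=2L$. This works because \eqref{eq:finite} gives $\tilde w(b_4)\ge\nu/5$. Otherwise $\tilde w(b_2)\ge1/(5L^2)$. In that case, let $a_1,\dots,a_4$ divide $[b_1,b_2]$ into three parts of equal mass and take $\Theta=3\log L$. The middle part has length at least $\sqrt L\ge10\,\Theta$. In both cases $[a_1,a_4]$ lies in the interior of the support of $w$, where $w$ is continuous.

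\smallskip\noindent\textbf{Step 3: a deep point for the outer slices.} Let $I_j=\{\sigma\in[a_3,a_4]:e^{-j}<\tilde w(\sigma)\le e^{1-j}\}$. The nonempty $I_j$ are consecutive intervals with $1\le j\le m$. Put $\sigma_j=\sup I_j$. By \eqref{eq:mono}, the measures $P_{\sigma_j}$ satisfy \eqref{eq:chain}, and $P_\sigma(H)\ge P_{\sigma_j}(H)/e$ for every $\sigma\in I_j$ and every halfspace $H$. Apply Proposition~\ref{prop:chain} with $q_j$ proportional to $\int_{I_j}w$. We obtain $z\in\R^n$ and a universal $c_0>0$ such that
\begin{equation}\label{eq:outer}
\int_{a_3}^{a_4}P_\sigma\{y:\langle v,y\rangle\ge\langle v,z\rangle\}\,w(\sigma)\dd\sigma\ge c_0\alpha\qquad\text{for all }v\ne0\,.
\end{equation}

\noindent\textbf{Step 4: projecting back.} Given $\sigma>0$, the point $Y/U$ equals $R(\sigma)y$, where $y\sim P_\sigma$ and $R(\sigma)=e^\sigma-1$. We show that $R(a_3)z$ has depth at least $c\alpha$. Fix $v\ne0$ and let $H=\{x:\langle v,x\rangle\ge R(a_3)\langle v,z\rangle\}$.

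Suppose that $\langle v,z\rangle\ge0$. If $\sigma\ge a_3$ and $\langle v,y\rangle\ge\langle v,z\rangle$, then $R(\sigma)y\in H$. So $\mu(H)\ge c_0\alpha$ by \eqref{eq:outer}.

Suppose now that $\langle v,z\rangle=-b<0$. Then $H$ contains $\{\langle v,x\rangle\ge0\}$, and we are done if this set has mass at least $c_0\alpha/2$. Otherwise, \eqref{eq:outer} gives a $\sigma\in[a_3,a_4]$ with $P_\sigma(|\langle v,y\rangle|\le b)\ge c_0\alpha/2$. By \eqref{eq:mono} and \eqref{eq:segments}, every $\sigma'\in[a_1,a_2]$ satisfies
\[
P_{\sigma'}(|\langle v,y\rangle|\le b)\ge e^{-\Theta}c_0\alpha/2\ge e^{-3\Theta}\,.
\]
By (F3), the mean of $|\langle v,y\rangle|$ under $P_{\sigma'}$ is at most $Ce^{3\Theta}b$. Hence $|\langle v,y\rangle|\le e^{10\Theta}b$ with $P_{\sigma'}$-probability at least $1/2$. Since $R(a_3)/R(\sigma')\ge e^{a_3-\sigma'}\ge e^{10\Theta}$, these $y$ satisfy $R(\sigma')y\in H$. Integrating over $[a_1,a_2]$ gives $\mu(H)\ge1/30$.

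In every case $\mu(H)\ge c\alpha$, which completes the proof.
\end{proof}

\end{document}
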